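\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Power variations of discretely sampled semilinear SPDEs:\\ a short proof by the method of images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cialenco, Kim and Pasemann found the limit of the power variations built from higher order spatial differences of a semilinear SPDE on an interval. Their proof compares the law of the solution with that of an iterated integral of fractional Brownian motion (fBm), using theorems on the equivalence of Gaussian measures. We replace this comparison by an elementary coupling. The rescaled differences of the linear part are white noise integrals of the translates of one kernel, folded into the interval. Omitting the folding gives a stationary sequence, at the cost of a tail of the kernel. The argument recovers their theorem with its constants. It also gives asymptotic normality for every spatial regularity, where they obtained it for half-integers, and it allows sampling up to the boundary.

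\medskip
\noindent\textsc{Keywords:} semilinear SPDEs; $\Delta$-power variations; method of images; fractional Brownian motion; central limit theorem.

\noindent\textsc{MSC2020:} Primary 60F05; Secondary 60H15, 60G22, 62F12.
\end{abstract}

\section{Introduction}

This note concerns the recovery of $\theta>0$ or $\sigma>0$ in the equation
\begin{equation}\label{eq:spde}
\mathrm{d}X_t=\bigl(-\theta(-\Delta)^{\alpha/2}X_t+F(X_t)\bigr)\dd t+\sigma(-\Delta)^{-\gamma}\dd W_t
\end{equation}
from the values of $X_t$ at one time and on a spatial grid with $N$ steps. Here $\Delta$ is the Dirichlet Laplacian on $(0,1)$, $W$ is a cylindrical Wiener process, and $F$ is a nonlinearity of lower order. Power variations are a standard tool for such problems. See \cite{CH,HT1} for the linear heat equation, \cite{KT} for fractional equations on the line, and \cite{HT2,AOT} for reaction-diffusion equations with white noise.

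The spatial regularity of \eqref{eq:spde} is $s=2\gamma+\alpha/2-1/2$, which can be arbitrarily large. Cialenco, Kim and Pasemann \cite{CKP} therefore use differences of order $M>s+1/2$. Their main result \cite[Theorem~5.6]{CKP} identifies the limit of the resulting power variations, with error $o_\bP(N^{-1/2+\epsilon})$, and gives a central limit theorem when $s\in\frac12+\N_0$.\footnote{All statements about \cite{CKP} refer to its version of March 2021. Later versions were not consulted.} The proof, the only one we know, differentiates the linear solution $\lfloor s\rfloor$ times. This produces a sine or a cosine series, whose law is shown to be equivalent to that of an fBm, up to a smooth term, by results of Picard \cite{Pic}. An induction carries the equivalence over to iterated integrals. The covariance of these integrals is then computed and expanded, so that the Breuer--Major theorem applies. Asymptotic normality is transferred only when the laws are equal, and the remaining cases are left open.

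The proof below works with the differences themselves. On the line they would form a moving average of white noise, with a kernel $g$ that is independent of the mesh after rescaling. On the interval the same formula holds with $g$ folded by odd reflections. A tail bound for $g$ (Lemma~\ref{lem:kernel}) thus couples the observations to a fixed stationary sequence (Proposition~\ref{prop:coupling}). No equivalence of measures, covariance asymptotics, or case distinction in $s$ is needed. Fractional Brownian motion serves only to match the constants with those of \cite{CKP}. The outside results we use are the Breuer--Major theorem, applied to the same sequence as in \cite{CKP}, Kolmogorov's criterion, and the description of H\"older--Zygmund norms by differences. In particular we prove the regularity estimates that \cite{CKP} takes from other papers.

The individual devices are known. Folding appears at the level of covariances in the study of Mat\'ern fields \cite{LRL,KSSUW}. Variations of higher order differences were studied in \cite{IL,Coe}, and their treatment through spectral densities follows \cite{BBL}. The splitting of the solution and the bootstrap for the remainder are those of \cite{CG,ACP,CKP}. We start the linear part in equilibrium, as in \cite{HT1}, and use the standard dyadic semigroup estimate, as in \cite[Chapter~2]{BCD}. Our contribution is the coupling of the differences, and the observation that it can replace the comparison with fBm.

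Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:pert} contains a perturbation bound, and Section~\ref{sec:stat} treats the stationary sequence. The main result is Theorem~\ref{thm:main}. Section~\ref{sec:F}, which is not used in its proof, discusses the hypothesis on $F$.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta_hu(x)=u(x+h)-u(x)$, $Ju(x)=\int_0^xu(y)\dd y$ and $\hat f(\xi)=\int_\R f(y)e^{i\xi y}\dd y$. The symbol $\lesssim$ hides a constant that may depend on the fixed parameters, but not on $N$ or on a running index. The probability space is enlarged whenever independent variables are needed.

Let $\Phi_n(x)=\sqrt2\sin(\pi nx)$, $n\geq1$. A sine series $u=\sum_nu_n\Phi_n$ is regarded as an odd $2$-periodic function or distribution on $\R$. Fix an even smooth function $\varphi$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\ge0}\varphi(2^{-j}\xi)=1$ for $|\xi|\ge1$. For $r\in\R$ put
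\[
\Pi_ju=\sum_{n\geq1}\varphi(2^{-j}\pi n)u_n\Phi_n,\qquad \|u\|_r=\sup_{j\ge0}2^{jr}\|\Pi_ju\|_\infty .
\]
This is the norm of $u$ in the H\"older--Zygmund space $B^r_{\infty,\infty}(\R)$. We denote by $\cC^r$ the sine series for which it is finite. For an interval $I$, we denote by $\cC^r(I)$ the restrictions to $I$ of all elements of $B^r_{\infty,\infty}(\R)$, with the quotient norm. For an integer $M>r>0$ one has \cite{Tri}
\begin{equation}\label{eq:zyg}
|\Delta_h^Mu(x)|\lesssim h^r\|u\|_{\cC^r(I)}\qquad\text{if } h>0,\ [x,x+Mh]\subset I .
\end{equation}

\section{Small perturbations of power variations}\label{sec:pert}

Fix $s>0$, $q\ge1$, an integer $M>s$, and an interval $[a,b]$. Throughout,
\[
\beta=s+\tfrac12,\qquad \delta=M-s,\qquad h=(b-a)/N,\qquad x_k=a+kh,
\]
and sums over $k$ run from $0$ to $N-M$. The statistic called $V_{q,M,s,N}$ in \cite{CKP} is
\[
V_N(u)=\frac1N\sum_k\bigl|h^{-s}\Delta_h^Mu(x_k)\bigr|^q .
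\]

\begin{lemma}\label{lem:pert}
Let $u,w$ be random functions. Suppose that $h^{-s}\Delta_h^Mu(x_k)=Y_k+e_k$, where $Y_k$ and $e_k$ are bounded in $L^q(\Omega)$ uniformly in $k$ and $N$, and $\sum_k\|e_k\|_{L^q}=o(\sqrt N)$. Suppose also that $w\in\cC^r([a,b])$ a.s.\ for some $r\in(s+1/2,M)$. Then
\[
V_N(u+w)=\frac1N\sum_k|Y_k|^q+o_\bP(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
The event $\{\|w\|_{\cC^r([a,b])}\le L\}$ has probability tending to one as $L\to\infty$. Replacing $w$ by $0$ off this event, we may assume that its norm is bounded by a constant. By \eqref{eq:zyg}, the variables $e_k'=e_k+h^{-s}\Delta_h^Mw(x_k)=e_k+O(h^{r-s})$ then satisfy the same assumptions as $e_k$. The mean value theorem and H\"older's inequality give
\[
\sum_k\E\bigl||Y_k+e_k'|^q-|Y_k|^q\bigr|
\le q\sum_k\|e'_k\|_{L^q}\bigl(\|Y_k\|_{L^q}+\|e'_k\|_{L^q}\bigr)^{q-1}=o(\sqrt N).\qedhere
\]
\end{proof}

\section{The stationary case and fBm}\label{sec:stat}

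The function $G(\xi)=(e^{i\xi}-1)^M|\xi|^{-\beta}$ is in $L^2(\R)$, since $0<s<M$. Define
\begin{equation}\label{eq:R}
R(\ell)=\frac1{2\pi}\int_\R|G(\xi)|^2e^{i\ell\xi}\dd\xi,\qquad v=R(0),\qquad\rho(\ell)=R(\ell)/v,\qquad \ell\in\Z.
\end{equation}
Let $\tau_q$ be the $q$-th absolute moment of $\cN(0,1)$. The function $|x|^q-\tau_q$ is even and centered, so its Hermite expansion $\sum_nc_nH_n(x)$ contains only even $n\ge2$. Put
\[
\Sigma=\sum_{n\ge2}n!\,c_n^2\sum_{\ell\in\Z}\rho(\ell)^n>0 .
\]

\begin{lemma}\label{lem:clt}
Let $\delta>1/4$, and let $(Y_k)$ be a centered Gaussian sequence with $\E Y_kY_l=R(k-l)$. Then $\Sigma<\infty$ and
\[
\sqrt N\Bigl(\frac1N\sum_k|Y_k|^q-\tau_qv^{q/2}\Bigr)\xrightarrow{d}\cN(0,v^q\Sigma).
\]
\end{lemma}

\begin{proof}
The $R(\ell)$ are the Fourier coefficients on $[-\pi,\pi]$ of
\[
\sum_{l\in\Z}|G(\xi+2\pi l)|^2\lesssim|\xi|^{2\delta-1}+1 .
\]
This function is square integrable, so $\sum_\ell\rho(\ell)^2<\infty$. Apply Theorem~\ref{thm:BM} to $Y_k/\sqrt v$. Having $N-M+1$ terms in place of $N$ changes the mean only by $O(1/N)$.
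\end{proof}

We next express $v$ through the constants of \cite{CKP}. Let $s=m+H$ with $m\in\N_0$ and $0<H<1$, and let $B^H$ be a standard fBm. In \cite{CKP}, $\mu_{M,s}$ is the variance of $h^{-s}\Delta_h^MJ^mB^H(x)$, and $\nu_H=-\frac2\pi\Gamma(-2H)\cos(\pi H)$, with $\nu_{1/2}=1$. The latter is the constant in the classical integral
\begin{equation}\label{eq:nu}
|y|^{2H}=\frac1{\pi\nu_H}\int_\R(1-\cos\xi y)\,|\xi|^{-2H-1}\dd\xi .
\end{equation}
The identification also reproves \cite[Theorem~4.4]{CKP}.

\begin{theorem}\label{thm:fbm}
The sequence $h^{-s}\Delta_h^MJ^mB^H(x_k)$ has covariance $R(k-l)/\nu_H$. Hence $v=\nu_H\mu_{M,s}$, and for $M>s+1/4$,
\[
\sqrt N\bigl(V_N(J^mB^H)-\tau_q\mu_{M,s}^{q/2}\bigr)\xrightarrow{d}\cN(0,\mu_{M,s}^q\Sigma).
\]
\end{theorem}

\begin{proof}
The map $f\mapsto\Delta_h^MJ^mf(x_k)$ is integration against a compactly supported signed measure $\Lambda_k$. Since $\Delta_h^M$ annihilates polynomials of degree at most $m$, this measure has total mass zero, and $\hat\Lambda_k(\xi)=(i\xi)^{-m}(e^{ih\xi}-1)^Me^{i\xi x_k}$. By \eqref{eq:nu}, the covariance of $\int B^H\dd\Lambda_k$ and $\int B^H\dd\Lambda_l$ is
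\[
-\frac12\iint|y-z|^{2H}\Lambda_k(\mathrm{d}y)\Lambda_l(\mathrm{d}z)
=\frac1{2\pi\nu_H}\int_\R\hat\Lambda_k\overline{\hat\Lambda_l}\,|\xi|^{-2H-1}\dd\xi
=\frac{h^{2s}}{\nu_H}R(k-l).
\]
Lemma~\ref{lem:clt} gives the limit.
\end{proof}

\begin{remark}
Thus $\Sigma$ is the constant $\sigma^2_{q,M,s}$ of \cite{CKP}. For even $q$ one has $c_n=\binom qn\tau_{q-n}$ for $n=2,4,\dots,q$, and $c_n=0$ otherwise. This gives the variance formula in \cite[Theorem~4.4]{CKP}, whose sum should be taken over even indices.
\end{remark}

\section{Semilinear SPDEs on the unit interval}\label{sec:spde}

Consider \eqref{eq:spde} on $[0,T]$, with $\alpha>0$ and $s=2\gamma+\alpha/2-1/2>0$. A process is called \emph{locally bounded} in a normed space if, almost surely, it is bounded there on $[t_0,T]$ for every $t_0>0$. We assume that for some $s_0<s$ and $\eta>1/2$,
\begin{equation}\label{eq:F}
F\text{ maps bounded sets of }\cC^r\text{ to bounded sets of }\cC^{r+\eta-\alpha},\qquad s_0\le r<s. \tag{F}
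\end{equation}
This is the condition of \cite[Proposition~5.2]{CKP}, without the additional $\epsilon$ of regularity required there. As in \cite{CKP}, the existence of a solution is assumed. By a solution we mean a process $X$ that is locally bounded in $\cC^{s_0}$, the space on which \eqref{eq:F} controls $F$, and whose sine coefficients satisfy \eqref{eq:spde}. No smoothness of $X_0$ is required.

Let $U_t=\sum_nu_n(t)\Phi_n$ be the stationary solution of \eqref{eq:spde} with $F=0$, driven by the same $W$. The $u_n$ are independent centered Ornstein--Uhlenbeck processes. Since $4\gamma+\alpha=2\beta$,
\begin{equation}\label{eq:OU}
\E u_n(t)u_n(t')=\kappa^2(\pi n)^{-2\beta}e^{-\theta(\pi n)^\alpha|t-t'|},\qquad\kappa=\frac{\sigma}{\sqrt{2\theta}}.
\end{equation}
We write $X=U+D$ and first show that $D$ is smoother than $U$.

\begin{proposition}\label{prop:U}
Almost surely, $\sup_{t\le T}\|U_t\|_r<\infty$ for all $r<s$.
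\end{proposition}

\begin{proof}
The field $\Pi_jU$, as a function of $z=(t,x)\in[0,T]\times[0,1]$, is a sum of $O(2^j)$ independent modes with $n\asymp2^j$. By \eqref{eq:OU} its variance is $O(2^{-2js})$, and for $0<\varepsilon\le1/2$,
\[
\E|\Pi_jU(z)-\Pi_jU(z')|^2\lesssim2^{-2js}\min\{1,2^{j(\alpha+1)}|z-z'|\}
\le2^{-2j(s-\varepsilon(\alpha+1))}|z-z'|^{2\varepsilon}.
\]
Theorem~\ref{thm:K} gives $\E\sup_z|\Pi_jU|\lesssim2^{-j(s-\varepsilon(\alpha+1))}$. Taking $\varepsilon$ small, we get $\E\sum_j2^{jr}\sup_z|\Pi_jU|<\infty$.
\end{proof}

\begin{proposition}\label{prop:D}
The process $D$ is locally bounded in $\cC^r$ for all $r<s+\eta$.
\end{proposition}

\begin{proof}
Let $S_t=e^{-\theta t(-\Delta)^{\alpha/2}}$. Choose an even $\tilde\varphi\in C_c^\infty(\R\setminus\{0\})$ equal to $1$ on the support of $\varphi$. On the range of $\Pi_j$, the operator $S_t$ is convolution with $2^jK(2^j\cdot)$, where $\hat K(\xi)=\tilde\varphi(\xi)\exp(-\theta t2^{j\alpha}|\xi|^\alpha)$. For some $c>0$, $\hat K$ and its second derivative are $O(e^{-ct2^{j\alpha}})$, and hence so is $\|K\|_{L^1}$. Therefore
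\[
\|S_t\Pi_ju\|_\infty\lesssim e^{-ct2^{j\alpha}}\|\Pi_ju\|_\infty .
\]
Suppose that $X$, and thus $D$, is locally bounded in $\cC^r$ for some $r\in[s_0,s)$. Coefficient by coefficient,
\begin{equation}\label{eq:duhamel}
D_t=S_{t-t_0}D_{t_0}+\int_{t_0}^tS_{t-t'}F(X_{t'})\dd t' .
\end{equation}
For $0<2t_0\le t\le T$, condition \eqref{eq:F} gives, with random constants depending on $t_0$,
\[
\|\Pi_jD_t\|_\infty\lesssim e^{-ct_02^{j\alpha}}2^{-jr}+2^{-j\alpha}2^{-j(r+\eta-\alpha)}\lesssim2^{-j(r+\eta)} .
\]
So $D$ is locally bounded in $\cC^{r+\eta}$. By Proposition~\ref{prop:U}, $X$ is then locally bounded in $\cC^{r'}$ whenever $r'\le r+\eta$ and $r'<s$. Starting from $s_0$, we reach any $r<s$ in finitely many steps.
\end{proof}

We turn to the differences of $U$. From now on $M>s+1/2$, that is, $M>\beta$ and $\delta>1/2$.

\begin{lemma}\label{lem:kernel}
There is a real $g\in L^1(\R)\cap L^2(\R)$ with $\hat g=G$ and $|g(y)|\lesssim|y|^{-\delta-1/2}$ for $|y|\ge2M$.
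\end{lemma}

\begin{proof}
Let $p_\lambda$ be the density of $\cN(0,\lambda^2)$. Scaling gives the usual subordination formula $|\xi|^{-\beta}=c\int_0^\infty\lambda^{\beta-1}\hat p_\lambda(\xi)\dd\lambda$, with $c>0$. Accordingly, set
\[
g=c\int_0^\infty\lambda^{\beta-1}\Delta_{-1}^Mp_\lambda\dd\lambda .
\]
We have
\begin{equation}\label{eq:diff}
\Delta_{-1}^Mp_\lambda(y)=(-1)^M\int_{[0,1]^M}p_\lambda^{(M)}(y-y_1-\dots-y_M)\dd y_1\cdots\mathrm{d}y_M ,
\end{equation}
and so $\|\Delta_{-1}^Mp_\lambda\|_{L^1}\lesssim\min\{1,\lambda^{-M}\}$. As $0<\beta<M$, the integral defining $g$ converges in $L^1$. Then $\hat g=G$ by Fubini's theorem, and $g\in L^2$ by Plancherel's. Scaling also gives
\[
\int_0^\infty\lambda^{\beta-1}|p_\lambda^{(M)}(z)|\dd\lambda
=|z|^{\beta-M-1}\int_0^\infty x^{M-\beta}|p_1^{(M)}(x)|\dd x\lesssim|z|^{-\delta-1/2}.
\]
If $|y|\ge2M$, the argument $z$ of $p_\lambda^{(M)}$ in \eqref{eq:diff} satisfies $|z|\ge|y|/2$, and the bound follows.
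\end{proof}

\begin{proposition}\label{prop:coupling}
Fix $t$ and $0\le a<b\le1$. For each $N\ge2M$ there are centered variables $Y_k$, jointly Gaussian with $U_t$, such that $\E Y_kY_l=R(k-l)$ and, for $0\le k\le N-M$,
\[
\bigl\|h^{-s}\Delta_h^MU_t(x_k)-\kappa Y_k\bigr\|_{L^2(\Omega)}\lesssim(1+d_k)^{-\delta},\qquad d_k=\min\{k,N-k\}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:OU}, $U_t=\kappa\sum_n(\pi n)^{-\beta}\zeta_n\Phi_n$ with independent standard normal $\zeta_n$. The formula $\cW(f)=\sum_n\zeta_n\int_0^1f\Phi_n$ defines a white noise on $(0,1)$. Extend it to a white noise $\cW$ on $\R$ by adding an independent one outside $(0,1)$, and put
\[
\psi_k(y)=h^{-1/2}g\Bigl(\frac{y-x_k}h\Bigr),\qquad Y_k=\cW(\psi_k).
\]
Then $\E Y_kY_l=\int g(y-k)g(y-l)\dd y=R(k-l)$ by Plancherel's theorem.

Now fold $\psi_k$ into the unit interval:
\[
\psi_k^\flat(y)=\mathbf 1_{(0,1)}(y)\sum_{l\in\Z}\bigl(\psi_k(2l+y)-\psi_k(2l-y)\bigr).
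\]
The sum has one term for each interval $(l,l+1)$, and the term for $(0,1)$ is $\psi_k$ itself. Hence
\[
\|\psi_k^\flat-\psi_k\|_{L^2(\R)}\le2\sum_{l\ne0}\|\psi_k\|_{L^2(l,l+1)} .
\]
The intervals with $l=\pm1$ are at distance at least $hd_k$ from $x_k$. By Lemma~\ref{lem:kernel}, their terms are at most $\|g\|_{L^2(|y|\ge d_k)}\lesssim(1+d_k)^{-\delta}$. On the other intervals $|\psi_k|\lesssim h^\delta(|l|-1)^{-\delta-1/2}$, and these bounds sum to $O(h^\delta)$ because $\delta>1/2$. Since $h\le(1+d_k)^{-1}$, we obtain
\begin{equation}\label{eq:fold}
\|\psi_k^\flat-\psi_k\|_{L^2(\R)}\lesssim(1+d_k)^{-\delta}.
\end{equation}

Finally, $\hat\psi_k(\xi)=h^{-s}|\xi|^{-\beta}(e^{ih\xi}-1)^Me^{i\xi x_k}$. As $\Phi_n$ is odd and $2$-periodic,
\[
\int_0^1\psi_k^\flat\Phi_n=\int_\R\psi_k\Phi_n=\sqrt2\operatorname{Im}\hat\psi_k(\pi n)=h^{-s}(\pi n)^{-\beta}\Delta_h^M\Phi_n(x_k).
\]
Multiplying by $\kappa\zeta_n$ and summing gives $h^{-s}\Delta_h^MU_t(x_k)=\kappa\cW(\psi_k^\flat)$. The claim follows from \eqref{eq:fold}, since $\cW$ is an isometry.
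\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a solution of \eqref{eq:spde}, and assume \eqref{eq:F} with $\eta>1/2$. Let $t\in(0,T]$, $0\le a<b\le1$, $q\ge1$ and $M>s+1/2$. Then
\begin{equation}\label{eq:main}
\sqrt N\left(V_N(X_t)-\tau_q\Bigl(\frac{\sigma^2v}{2\theta}\Bigr)^{q/2}\right)\xrightarrow{d}
\cN\left(0,\Bigl(\frac{\sigma^2v}{2\theta}\Bigr)^{q}\Sigma\right).
\end{equation}
In particular, $V_N(X_t)=\tau_q(\sigma^2v/(2\theta))^{q/2}+o_\bP(N^{-1/2+\epsilon})$ for every $\epsilon>0$. If $s=m+H$ with $m\in\N_0$ and $0<H<1$, then $v=\nu_H\mu_{M,s}$.
\end{theorem}

\begin{proof}
The errors $e_k=h^{-s}\Delta_h^MU_t(x_k)-\kappa Y_k$ in Proposition~\ref{prop:coupling} are centered Gaussian, so $\|e_k\|_{L^q}\lesssim(1+d_k)^{-\delta}$. These bounds sum to $o(\sqrt N)$, since $\delta>1/2$. By Proposition~\ref{prop:D}, $D_t\in\cC^r$ for some $r\in(s+1/2,M)$. Lemma~\ref{lem:pert} therefore gives
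\[
V_N(X_t)=\frac{\kappa^q}N\sum_k|Y_k|^q+o_\bP(N^{-1/2}),
\]
and \eqref{eq:main} follows from Lemma~\ref{lem:clt}. The value of $v$ was found in Theorem~\ref{thm:fbm}.
\end{proof}

For $s=m+H$, the condition $M>s+1/2$ says exactly that $M=m+1$ and $H<1/2$, or that $M\ge m+2$. So Theorem~\ref{thm:main} contains both assertions of \cite[Theorem~5.6]{CKP}. It dispenses with the restrictions $\gamma>1/4$, $s\notin\N$, $q\in\N$ and $[a,b]\subset(0,1)$, and with $H=1/2$ in the central limit theorem. The delta method now gives asymptotic normality of the estimators of \cite[Theorem~5.7]{CKP} for all $s$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] for known $\theta$, the estimator $\widehat{\sigma^q_N}=\tau_q^{-1}(2\theta/v)^{q/2}V_N(X_t)$ satisfies
\[
\sqrt N\bigl(\widehat{\sigma^q_N}-\sigma^q\bigr)\xrightarrow{d}\cN\bigl(0,\sigma^{2q}\Sigma/\tau_q^2\bigr);
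\]
\item[(ii)] for known $\sigma$, the estimator $\widehat\theta_N=\frac12\sigma^2v\,(\tau_q/V_N(X_t))^{2/q}$ satisfies
\[
\sqrt N\bigl(\widehat\theta_N-\theta\bigr)\xrightarrow{d}\cN\bigl(0,4\theta^2\Sigma/(q\tau_q)^2\bigr).
\]
\end{enumerate}
\end{corollary}

\section{The condition on the nonlinearity}\label{sec:F}

The proof of Theorem~\ref{thm:main} uses $F$ only through the fact that $D_t\in\cC^r([a,b])$ for some $r>s+1/2$. The remainder $\widetilde X_t$ of \cite{CKP} differs from $D_t$ by the smooth function $S_tU_0$. Hence \eqref{eq:main} holds whenever the conclusion of \cite[Proposition~5.2]{CKP} does, under any reading of its hypotheses. We explain here the two points that we made explicit in those hypotheses.

First, \cite{CKP} assumes well-posedness without specifying the regularity of the solution. It has to include membership in $\cC^{s_0}$, because \eqref{eq:F} says nothing outside that space. Indeed, given any $w\in L^2\setminus\cC^{s_0}$, put $F=0$ on $\cC^{s_0}$ and $F=\theta(-\Delta)^{\alpha/2}w$ elsewhere. Then \eqref{eq:F} holds and $U+w$ satisfies \eqref{eq:spde}, however rough $w$ is.

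Second, \cite{CKP} defines the H\"older--Zygmund norms on $\R$, and we applied them to the odd periodic extension. One could instead use the norms of restrictions, which ignore the boundary conditions. This is natural for the operators $f(u)$ and $c(x)\partial_xu$ of \cite[Example~5.3]{CKP}, with $f$ and $c$ smooth. For $r>0$ they map bounded sets of $\cC^r(I)$ to bounded sets of $\cC^r(I)$ and $\cC^{r-1}(I)$ respectively, on every interval $I\subset[0,1]$. Our proof covers such local operators as well.

\begin{proposition}
Let $X$ satisfy \eqref{eq:spde}, with $X$ and $F(X)$ locally bounded in $\cC^{-p}$ for some $p$. Let $s_0<s$ and $\eta>1/2$. Suppose that for each compact interval $I\subset(0,1)$, $X$ is locally bounded in $\cC^{s_0}(I)$, and that for $s_0\le r<s$ a bound on $\|u\|_{\cC^r(I)}$ implies one on $\|F(u)\|_{\cC^{r+\eta-\alpha}(I)}$. Then the conclusion of Theorem~\ref{thm:main} holds for $0<a<b<1$.
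\end{proposition}

\begin{proof}
Run the induction of Proposition~\ref{prop:D} in $\cC^r(I)$, for all $I$ at once. Given $I$, choose a smooth even $2$-periodic $\chi$ that equals $1$ near $I$ and $0$ near $\Z$. The induction hypothesis makes $\chi F(X)$ locally bounded in $\cC^{r+\eta-\alpha}$. Its contribution to \eqref{eq:duhamel}, and that of $D_{t_0}$, are estimated as before.

The rest, $f=(1-\chi)F(X_{t'})$, is bounded in $\cC^{-p}$ for $t'\in[t_0,T]$ and vanishes near $I$. The operator $S_{t-t'}\Pi_j$ is convolution with $2^jK(2^j\cdot)$, where $\hat K=\varphi e^{-\lambda|\xi|^\alpha}$ for some $\lambda\ge0$. These $K$ form a bounded set of Schwartz functions. Thus each derivative of $S_{t-t'}\Pi_jf$ is $O(2^{-j})$ on $I$, uniformly in $t_0\le t'\le t\le T$. Summing over $j$ and integrating in $t'$ gives a contribution that is bounded in $C^\infty(I)$. So $D_t\in\cC^r([a,b])$ for all $r<s+\eta$.
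\end{proof}

For nonlocal $F$ the boundary conditions cannot be ignored. If $\cC^r$ is simply replaced by $\cC^r([0,1])$ in \eqref{eq:F}, the statement becomes false.

\begin{example}
Take $\alpha=\theta=1$, $s>4$, $s_0=1/2$, $a=1/2$, and write $A=(-\Delta)^{1/2}$. Let $\chi\in C_c^\infty(1/4,3/4)$ equal $1$ near $1/2$, and set
\[
Qu(x)=\chi(x)\int_0^{x-1/2}u(z^2)\dd z,\qquad F(u)=1+AQu .
\]
For $r>0$ the operator $AQ$ is bounded from $\cC^r([0,1])$ to $\cC^r$. So $F$ satisfies the modified condition with $\eta=1$. The equation with $AQ$ in place of $F$ has a solution $Z$ by Picard iteration, and Theorem~\ref{thm:main} applies to $Z$.

Let $w_0=A^{-1}1$ and $w=w_0+Qw_0$. Since $Qu$ depends only on $u|_{[0,1/16]}$ and vanishes there, $Q^2=0$. Hence $Aw=F(w)$, and $X=Z+w$ solves \eqref{eq:spde}. Summing the Fourier series gives $w_0'(x)=\frac2\pi\log\cot(\pi x/2)$. It follows that $w\in\cC^{1/2}$, and that near $z=0$ the function $w(a+z)$ equals $-\frac4{3\pi}z^3\log|z|$ plus a smooth function. Therefore $\Delta_h^Mw(a)=ch^3+O(h^M)$. Here $c\ne0$ by the mean value theorem for differences, as the $M$-th derivative of $z^3\log z$ has no zero on $(0,\infty)$. The term $k=0$ alone gives $V_N(w)\gtrsim N^{q(s-3)-1}\to\infty$. By Minkowski's inequality, $V_N(X_t)\to\infty$ in probability.
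\end{example}

\appendix
\section{Appendix}

These are the two classical probabilistic results used above. The Hermite polynomials $H_n$ are monic and orthogonal for $\cN(0,1)$.

\begin{theorem}[{Breuer--Major \cite{BM}; \cite[Theorem~7.2.4]{NP}}]\label{thm:BM}
Let $(Z_k)$ be a centered stationary Gaussian sequence with variance one and correlation function $\rho$. Let $f=\sum_{n\ge d}c_nH_n$, with $d\ge1$, be square integrable for $\cN(0,1)$. If $\sum_\ell|\rho(\ell)|^d<\infty$, then $N^{-1/2}\sum_{k=1}^Nf(Z_k)$ converges in law to a centered normal variable with the finite variance $\sum_{n\ge d}n!\,c_n^2\sum_\ell\rho(\ell)^n$.
\end{theorem}

\begin{theorem}[Kolmogorov's criterion, Gaussian case]\label{thm:K}
Let $\varepsilon>0$, and let $Z$ be a continuous centered Gaussian field on a compact rectangle, with $\E Z(z)^2\le1$ and $\E|Z(z)-Z(z')|^2\le|z-z'|^{2\varepsilon}$. Then $\E\sup|Z|$ is bounded by a constant depending only on $\varepsilon$ and the rectangle.
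\end{theorem}

\end{document}
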